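\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\btau}{\boldsymbol\tau}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Approximating Multi-Stage Robust Optimization\\ with Mixed Integer Block Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage robust optimization with discrete decision-dependent uncertainty (DDU) and discrete recourse is hard for the third level of the polynomial hierarchy. Its exact algorithms enumerate discrete choices, and their fast variants have no a priori guarantee. We study models made of many blocks, such as clients or items, that interact through coupling constraints. Inside a block, the dependence between stages is arbitrary.

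For any fixed number of coupling constraints and any fixed number $L$ of min and max levels, we give an efficient polynomial-time approximation scheme, with a relative tolerance $\eps$ on the objective and the coupling constraints. Its running time is a fixed polynomial in the input size times a tower of $L-1$ exponentials in $\mathrm{poly}(1/\eps)$. This height is optimal under the Exponential Time Hypothesis. The scheme rests on an approximate Farkas lemma for block-structured integer systems that can be applied to its own output. For blocks of bounded size and a tolerance proportional to their number, we also prove that $O(\log m)$ random blocks determine the value of a model with $m$ coupling constraints, however many stages it has.
\end{abstract}

\section{Introduction}

Much of the tractability of robust optimization (RO) comes from duality. When the last decision solves a linear program, its dual can be merged with the preceding maximization, and one level of the problem disappears. Integer variables block this step. As a result, a model with discrete choices at every level is usually solved by one enumeration nested inside another.

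For two-stage RO, the standard exact method is column-and-constraint generation (C\&CG) \cite{ZZ13}, which has a nested version for mixed integer recourse \cite{ZZ12} and a parametric version for \textit{decision-dependent uncertainty} (DDU) \cite{ZW22}. Wang and Zeng \cite{WZ23} extend it to mixed integer DDU sets and mixed integer recourse. Their iteration bounds grow with the number of discrete scenarios, and exponentially with the number of discrete recourse decisions. They also give a faster approximate variant, whose quality is known only after it has run. They close by asking for mixed integer DDU models with good computational behavior and for methods that reach large instances. Their facility location example suggests a class to examine. Every client has its own discrete uncertainty and its own recourse variables, and clients interact only through budgets, capacities and siting decisions.

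Such a block structure does not make the exact problem easy. Even when each block is one knapsack item, the problem with $L$ levels is $\Sigma_L^p$-complete \cite{CCLW14,TCCH24}; see \cite{GLW22,PKGH26} for other robust models. Approximation is understood mainly for one or two levels. For one level, Brinkop et al.\ \cite{BCCJZ25} approximate integer programs with few constraints and $n$-fold programs by allowing a small violation. For two levels, Caprara et al.\ \cite{CCLW14} give a polynomial-time approximation scheme (PTAS) for knapsack interdiction with profits equal to weights. The work closest to ours is by Chen, Wu and Zhang \cite{CWZ22}. With a fixed number of packing constraints, $s$ of which belong to the follower, they obtain the ratio $s+\eps$. For $s=2$ they rule out any ratio below $4/3$ unless $\mathrm P=\mathrm{NP}$, so a general scheme must allow a tolerance on the constraints. Dreier, Ganian and Hamm \cite{DGH23} develop approximation with such tolerances on graphs of bounded width. Their weight comparisons reach one quantifier alternation, in a restricted form, and they prove hardness just beyond it. We know of no general approximation scheme for three or more integer levels.

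In this paper we give such a scheme for every fixed number of levels (Theorem~\ref{thm:main}). It allows arbitrary coefficients, both packing and covering constraints, and any local dependence between decisions and uncertainty. It does not need relatively complete recourse. The degree of its polynomial is an absolute constant, and the height of its tower in $1/\eps$ is optimal (Theorem~\ref{thm:lower}). For the two-stage model, a doubly exponential dependence on $1/\eps$ is thus necessary and sufficient. The main tool is a substitute for duality (Theorem~\ref{thm:farkas}): up to tolerance, a block-structured integer system is infeasible exactly when another system of the same kind is feasible. A second result treats dense constraints, and removes the bounds on both the number of constraints and the number of stages (Theorem~\ref{thm:sample}).

Several ingredients are borrowed. Separating large from small choices is classical for knapsack problems \cite{FC84}. Our rounding lemma combines the Shapley--Folkman idea \cite{S69} with rounding on low-dimensional faces, as in \cite{GRSZ14}. Marking the holders of rare properties is a standard device in kernelization. The lower bound adapts the recursive comparison of labels of Frick and Grohe \cite{FG04}. Sampling is well known for dense single-level problems \cite{AKK99,AFKK03}. Our sampling proof draws on approachability \cite{B56}, multiplicative weights \cite{AHK12}, sampling against an adaptive adversary \cite{BY20}, and sample compression \cite{FW95}.

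Section~\ref{sec:form} states the model and rewrites it as a game. Section~\ref{sec:few} develops the Farkas lemma, the algorithm and the matching lower bound. Section~\ref{sec:ext} handles continuous variables and then models with many constraints and stages. Section~\ref{sec:con} lists what remains open.

\section{Formulations and Basic Properties}\label{sec:form}

\subsection{The General Formulation}

In the two-stage model of \cite{WZ23}, the decision maker chooses $\bx$, the adversary chooses $\mathbf u\in\mathcal U(\bx)$, and the decision maker responds with $\mathbf y\in\mathcal Y(\bx,\mathbf u)$. We write these vectors as $\bx^1,\bx^2,\bx^3$ and allow $L$ levels. Odd levels belong to the decision maker and even levels to the adversary. Each vector is split into $n$ \textit{blocks}, $\bx^\ell=(x^\ell_1,\dots,x^\ell_n)$, and the model is
\begin{equation}\label{eq:RO}
\mathbf{L\text{-}RO}:\quad w^*=\min_{\bx^1\in\mathcal X^1}\ \max_{\bx^2\in\mathcal X^2(\bx^1)}\ \min_{\bx^3\in\mathcal X^3(\bx^1,\bx^2)}\cdots\ \sum_{i=1}^n c_i(x_i^1,\dots,x_i^L),
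\end{equation}
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The set $\mathcal X^\ell$ is defined by \textit{local constraints} $x_i^\ell\in X_i^\ell(x_i^1,\dots,x_i^{\ell-1})$ and by \textit{coupling constraints} of the packing or covering form
\begin{equation}\label{eq:rows}
\sum_{i=1}^n a_{ri}(x_i^1,\dots,x_i^\ell)\le 1\qquad\text{or}\qquad \sum_{i=1}^n a_{ri}(x_i^1,\dots,x_i^\ell)\ge 1 .
\end{equation}
We also allow \textit{linking variables}, which are binary variables of any level on which all blocks may depend. Every block holds a copy of such a variable, and $\mathcal X^\ell$ requires the copies to agree. Let $k\ge1$ bound the total number of coupling constraints and linking variables. Until Section~\ref{sec:ext} we assume the following.

\smallskip
\noindent$(\textit{A1})$ The functions $c_i$ and $a_{ri}$ take nonnegative rational values.\\
$(\textit{A2})$ The local sets are finite and nonempty. They are listed in the input $I$, together with these values.
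\smallskip

Any separable inequality takes the form \eqref{eq:rows} once each term is measured from its minimum, or from its maximum, and the inequality is scaled. A zero right-hand side only forbids some local choices, which we express by bounding twice their number by one. In the same way, an empty local set can be given a forbidden dummy element, at the price of one constraint per level.

For $0\le\theta\le 1/2$, the \textit{$\theta$-shifted model} moves every right-hand side in \eqref{eq:rows} by $\theta$ in favor of the decision maker. Her constraints are relaxed and those of the adversary are tightened. Local constraints and integrality remain exact. Let $w_\theta$ be its value, and let $w_\theta(\bx^1)$ be its value for a fixed first decision, which is $+\infty$ if that decision is infeasible. We solve the following problem.

\smallskip
\noindent\textbf{Target problem.} Given $w>0$ and $0<\eps\le 1/2$, either report correctly that $w^*>w$, or return $\bx^1$ with $w_\eps(\bx^1)\le(1+\eps)w$.

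\begin{rem}
The tolerance can be placed on the safe side. Rescale the constraints so that the $\eps$-shifted model is the one of interest. The returned decision is then feasible for the true uncertainty sets, and its cost is compared with the optimum of a slightly harder model. This choice can be made separately for each constraint. The two versions correspond to the eager and conservative solutions of \cite{DGH23}.
\end{rem}

\subsection{Basic Properties}

Block $i$ is a rooted tree whose nodes at depth $\ell$ are its locally feasible histories $(x_i^1,\dots,x_i^\ell)$. We work with the following more flexible object.

A \textit{game} consists of $n$ rooted trees with all leaves at depth $L$, a list of rows, and a formula $\Phi$. Two players alternate for $L$ levels. At each level the mover selects a child of the current node in every tree. A \textit{row} is an inequality $\sum_i a(v_i)\le1$ or $\sum_i a(v_i)\ge1$ on the final leaves $v_1,\dots,v_n$, where $a\ge0$. The formula is built from the rows by $\wedge$ and $\vee$. We write $\Phi[\eps]$ for the formula with rows relaxed to $\le1+\eps$ and $\ge1-\eps$.

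To \textit{resolve} the game with tolerance $\eps$ is to output a true statement of one of the forms
\[
\text{``the last mover can force }\Phi[\eps]\text{''},\qquad\text{``the other player can force }\neg\Phi[0]\text{''}.
\]
If the named player moves at level 1, a first move that achieves this must also be output.

\begin{prop}\label{prop:game}
The target problem reduces to resolving, with tolerance $\eps/2$, a game with the same trees and at most $2k+1$ rows.
\end{prop}
\begin{proof}
The copies $\xi_i$ of a linking variable agree exactly when $\sum_i2\xi_i\le1$ or $\sum_i2(1-\xi_i)\le1$, and a shift does not affect these two rows. Let $C_\ell$ state that the coupling and agreement constraints of level $\ell$ hold in the $\theta$-shifted model. Allow all locally feasible moves, and let the first player to violate such a condition lose. Then $w_\theta\le(1+\theta)w$ if and only if the decision maker can force
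\begin{equation}\label{eq:W}
W(\theta)=C_1\wedge\Big(\neg C_2\vee\big(C_3\wedge\cdots\big[\textstyle\sum_ic_i/w\le1+\theta\big]\cdots\big)\Big).
\end{equation}
The same holds for fixed $\bx^1$. After negations are pushed inward, $W(\theta)$ is built by $\wedge$ and $\vee$ from inequalities $s\le1+\theta$ and $s\ge1-\theta$, some of them strict, where each $s$ is a sum of nonnegative block terms.

If $L$ is odd, let $\Phi$ be $W(0)$ with weak inequalities. Then $W(0)\Rightarrow\Phi[0]$ and $\Phi[\eps/2]\Rightarrow W(\eps)$. If $L$ is even, let $\Phi$ be $\neg W(\eps)$ with weak inequalities, each divided by its right-hand side. Then $\neg W(\eps)\Rightarrow\Phi[0]$. Also $\Phi[\eps/2]\Rightarrow\neg W(0)$, because $(1+\eps)(1-\eps/2)>1>(1-\eps)(1+\eps/2)$. In both cases, a resolution gives a first move from which the decision maker can force $W(\eps)$, or shows that she cannot force $W(0)$.
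\end{proof}

\subsection{A Discussion on the Block Structure}

Model \eqref{eq:RO} contains the decision versions of multidimensional knapsack interdiction and fortification, with one block per item. It also contains two-stage and recoverable robust selection under a discrete budget. The facility location model of \cite{WZ23} has one block per client and per site. Its siting decisions are linking variables, so $k$ depends on the number of sites and not on the number of clients. Its continuous variables are treated in Section~\ref{sec:cont}.

Enumerating discrete scenarios does not exploit this structure. Take binary $x_i,u_i,u_i'$ with $u_i\le x_i$ and $u_i'\le1-x_i$, and let the recourse minimize $\sum_iy_i$ subject to $y_i\ge u_i+u_i'$. The only worst case for $\bx$ is $(\bx,\one-\bx)$, and this scenario is infeasible for every other first-stage decision. A master problem built from fixed discrete scenarios therefore needs $2^n$ of them to prove any positive lower bound, although $w^*=n$ and there is no coupling at all.

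\section{RO with a Fixed Number of Coupling Constraints}\label{sec:few}

\subsection{Price Based Reformulations}

Consider a game with $k$ rows and a tolerance $\eps$ such that $1/\eps\ge2$ is an integer. Distances are in the maximum norm. Set
\begin{equation}\label{eq:par}
\delta=\frac{\eps}{8k},\qquad K=\frac k\delta,\qquad \eta=\frac\delta K,\qquad B=2kK,\qquad \eps'=\frac{\eta}{3B}=\frac1{6K^3}.
\end{equation}
The numbers $K$, $B$, $1/\eta$ and $1/\eps'$ are integers, and $K\ge16k^2$.

The formula $\Phi$ is a disjunction of at most $2^k$ conjunctions of rows. Fix one conjunction $J$. For a node $v$ of depth $L-1$, let $A(v)$ be the set of $z\in[0,1]^k$ for which some child $v'$ of $v$ satisfies
\[
z_r\ge a_r(v')\ \text{ for all packing rows }r\in J,\qquad z_r\le a_r(v')\ \text{ for all covering rows }r\in J.
\]
This set is a union of boxes and may be empty. Fix a \textit{position} $(v_1,\dots,v_n)$ reached after level $L-1$, and write $A_i=A(v_i)$. By raising or lowering coordinates, we see that
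\begin{equation}\label{eq:sum}
\begin{gathered}
\text{some last move satisfies }J[0]\ \Longrightarrow\ \one\in\textstyle\sum_iA_i,\\
\textstyle\sum_iA_i\text{ has a point within $\eps$ of }\one\ \Longrightarrow\ \text{some last move satisfies }J[\eps].
\end{gathered}
\end{equation}

Let $S(v)=A(v)\cap[0,\delta]^k$ be the set of \textit{small} options, and write $S_i=S(v_i)$. A node is \textit{forced} if it has no small option. A \textit{type} is a point $\tau\in\eta\mathbb Z^k\cap[0,1]^k$, and $v$ \textit{offers} $\tau$ if $A(v)$ has a point within $\eta$ of $\tau$. We apply these terms to block $i$ through its node $v_i$.

A \textit{pattern} is a sequence $\btau=(\tau_1,\dots,\tau_p)$ of $0\le p\le K$ types, and its \textit{residual} is $t=\one-\sum_j\tau_j$. A \textit{placement} of $\btau$ is a sequence $P=(i_1,\dots,i_p)$ of distinct blocks that contains all forced blocks and in which $i_j$ offers $\tau_j$. Define
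\[
Z(\btau)=\bigcup_{P\text{ placement of }\btau}\ \sum_{i\notin P}S_i .
\]
The sum $\sum_iA_i$ can be far from convex. The next lemma shows that it may be convexified once the pattern is fixed, even though the placement is left free.

\begin{lem}\label{lem:conv}
$(i)$ If $\one\in\sum_iA_i$, then for some pattern $Z(\btau)$ has a point within $\delta$ of $t$.\\
$(ii)$ If $\dist(t,\conv Z(\btau))\le\eps/2$ for some pattern, then $\sum_iA_i$ has a point within $7\eps/8$ of $\one$. For a given pattern, this condition can be tested, and a last move satisfying $J[\eps]$ found, in time polynomial in $2^k$, $K$ and the size of the game.
\end{lem}
\begin{proof}
$(i)$ Write $\one=\sum_iz_i$ with $z_i\in A_i$. Since $\sum_i\|z_i\|_1=k$, fewer than $K$ of the $z_i$ are not small. Their blocks include all forced blocks. Round these $z_i$ to types. The sum of the remaining $z_i$ is then within $K\eta=\delta$ of the residual.

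$(ii)$ Build a bipartite multigraph with the blocks on one side. The other side has nodes $1,\dots,p$ and one more node $*$. Join block $i$ to node $j$ if it offers $\tau_j$. For each corner $z_e$ of each box of $S_i$, join $i$ to $*$ by an edge $e$. Let $\mathcal P$ be the polytope of nonnegative edge weights $\xi$ whose total is $n-p$ at $*$ and $1$ at every other node. It is a transportation polytope, so it is integral. The linear map $T\xi=\sum_{e\ni*}\xi_ez_e$ sends it onto $\conv Z(\btau)$. Hence the test is a linear program.

Suppose $z\in T\mathcal P$ is within $\eps/2$ of $t$. Let $\xi$ be a vertex of $\mathcal P\cap T^{-1}(z)$, with support graph $G$. Consider the vectors supported on $G$ whose total is zero at every node. Since $G$ is bipartite, they form a space whose dimension is the cycle rank of $G$. Since $\xi$ is a vertex, $T$ is injective on this space. So the cycle rank is at most $k$.

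Let $\xi'$ be a vertex of $\mathcal P$ supported on $G$. The support of $\xi'-\xi$ has cycle rank at most $k$ and no node of degree one. If it has an edge at $*$, then in the component of $*$ we have
\[
\sum_u(\deg u-2)=2(\#\text{edges}-\#\text{nodes})\le2k-2,
\]
and all terms are nonnegative. Thus $*$ has degree at most $2k$. The entries of $\xi'-\xi$ lie in $[-1,1]$, so $T\xi'$ is within $2k\delta=\eps/4$ of $z$. The integral point $\xi'$ gives a placement and a small option for every other block. Give each $i_j$ an option within $\eta$ of $\tau_j$. The sum of all options is within $\eps/2+\eps/4+\delta\le7\eps/8$ of $\one$.
\end{proof}

Convexity lets us refute each pattern by a price vector. To remove a level, the refutation must itself consist of a bounded number of rows with local coefficients. For this purpose the opponent is allowed to attach a \textit{mark} to each block.

\begin{thm}[Approximate Farkas lemma]\label{thm:farkas}
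Let $L\ge2$. There are a finite set $\mathbb M$ of marks and a formula $\Psi$ in $k'$ rows, whose coefficients are attached to pairs $(v,\mu)$ of a node of depth $L-1$ and a mark, such that the following holds at every position.
\begin{description}
\item[$(i)$] If no last move satisfies $\Phi[\eps]$, then some marking $(\mu_1,\dots,\mu_n)\in\mathbb M^n$ satisfies $\Psi[0]$.
\item[$(ii)$] If some marking satisfies $\Psi[\eps']$, then no last move satisfies $\Phi[0]$.
\end{description}
Both $k'$ and $\log|\mathbb M|$ are at most $(k/\eps)^{O(k)}$. The construction takes time $2^{(k/\eps)^{O(k)}}$ times a polynomial in the size of the game.
\end{thm}
\begin{proof}
It suffices to treat one conjunction $J$. For general $\Phi$, use one coordinate of the mark for each conjunction, and join the resulting formulas by $\wedge$. This multiplies $k'$ and $\log|\mathbb M|$ by at most $2^k$.

A \textit{price} is a point $\lambda\in\eta\mathbb Z^k\cap[-1,1]^k$. Let $h_\lambda(v)=\min\{\lambda^\intercal z:z\in S(v)\}$, with $h_\lambda(v)=0$ if $v$ is forced. Then $|h_\lambda(v)|\le k\delta$. At a given position, let $H^+_\lambda$ and $H^-_\lambda$ be the sums of the positive and negative parts of the numbers $h_\lambda(v_i)$. For every placement $P$,
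\begin{equation}\label{eq:support}
\min\Big\{\lambda^\intercal z:z\in\sum_{i\notin P}S_i\Big\}=H^+_\lambda-H^-_\lambda-\sum_{i\in P}h_\lambda(v_i).
\end{equation}

A \textit{flag} is a tuple $(\tau,\lambda,\rho,\phi)$ of a type, a price, a number $\rho\in\eta\mathbb Z\cap[-1,1]$ and a bit $\phi$. A node $v$ \textit{carries} this flag if it offers $\tau$, if $\rho=\eta\lceil h_\lambda(v)/\eta\rceil$, and if $\phi$ indicates whether $v$ is forced. Let $F$ be the number of flags, and let $\mathbb M=\{0,1,\dots,KF\}$.

A \textit{certificate} consists of a set $\mathcal F_\mu$ of flags for each mark $\mu$, an integer $0\le q\le K+1$, and, for each price, bounds
\[
b^+_\lambda\in\eta\mathbb Z\cap[0,B],\qquad b^-_\lambda\in\big(\eta\mathbb Z\cap(0,2B]\big)\cup\{\infty\}.
\]
Its \textit{system} consists of the following conditions on a marked position:
\begin{subequations}\label{eq:sys}
\begin{align}
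&\#\{i:\mu_i=\mu\}\le1&&\forall\mu\ne0,\label{eq:s1}\\
&2\,\#\{i:\mu_i=\mu,\ v_i\text{ carries }f\}\le1&&\forall\mu,\ \forall f\notin\mathcal F_\mu,\label{eq:s2}\\
&\#\{i:v_i\text{ is forced}\}\ge q,\label{eq:s3}\\
&H^+_\lambda\ge b^+_\lambda,\qquad H^-_\lambda\le b^-_\lambda&&\forall\lambda.\label{eq:s4}
\end{align}
\end{subequations}
Conditions with right-hand side $0$ or $\infty$ are omitted. The others become rows after division by their right-hand sides.

A \textit{selection} for a pattern $\btau$ and a price $\lambda$ is a sequence of marks $\nu_1,\dots,\nu_p$ and flags $(\tau_j,\lambda,\rho_j,\phi_j)\in\mathcal F_{\nu_j}$ such that the nonzero $\nu_j$ are distinct and $\sum_j\phi_j\ge q$. The certificate is \textit{valid} if every pattern has a price for which all selections satisfy
\begin{equation}\label{eq:valid}
b^+_\lambda-b^-_\lambda-\sum_j\rho_j\ \ge\ \lambda^\intercal t+\eps/4 .
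\end{equation}
Validity depends only on the certificate, $k$ and $\eps$. Let $\Psi$ be the disjunction of the systems of all valid certificates.

There are $(k/\eps)^{O(k)}$ flags, marks, prices and possible right-hand sides. So the same bound holds for the number of distinct rows. There are $2^{(k/\eps)^{O(k)}}$ certificates, and validity is checked by enumeration. The coefficients at $(v,\mu)$ are computed from the boxes of $A(v)$. By \eqref{eq:sum}, it remains to prove two claims.

\medskip
\noindent Claim 1: If $\sum_iA_i$ has no point within $\eps$ of $\one$, then some marking satisfies the system of a valid certificate.

\begin{proof}[Proof of Claim 1]
Call a flag \textit{rare} if fewer than $K$ blocks carry it. At most $KF$ blocks carry a rare flag. Give them distinct nonzero marks, and give mark $0$ to the others. Let $\mathcal F_0$ be the set of flags that are not rare. For $\mu\ne0$, let $\mathcal F_\mu$ be the set of flags carried by the block marked $\mu$, or the empty set if there is none. Let $q$ be the smaller of $K+1$ and the number of forced blocks. Take the largest allowed $b^+_\lambda\le H^+_\lambda$ and the smallest allowed $b^-_\lambda\ge H^-_\lambda$. Then \eqref{eq:sys} holds, and we must check validity.

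Suppose first that $H^+_\one>B$. Then $b^+_\one=B$ and $b^-_\one=\eta$. For $\lambda=\one$, the left side of \eqref{eq:valid} is at least $B-\eta-K\ge k+1$, while $\one^\intercal t\le k$. So this price works for every pattern.

Now suppose that $H^+_\one\le B$. Options are nonnegative, so $h_\lambda\le h_\one$. Hence, for every price,
\begin{equation}\label{eq:plus}
H^+_\lambda\le B,\qquad b^+_\lambda\ge H^+_\lambda-\eta .
\end{equation}

Every selection is realized by a placement. For $\nu_j\ne0$, let $i_j$ be the block with that mark. Then, for each $j$ with $\nu_j=0$, choose an unused block carrying the $j$-th flag. One exists because at least $K\ge p$ blocks carry it. The chosen blocks include at least $q$ forced ones. Thus $q\le K$, so $q$ is the number of forced blocks and all of them are chosen. The result is a placement $P$ with $\rho_j\le h_\lambda(v_{i_j})+\eta$ for all $j$.

Fix a pattern. If it has no placement, it has no selection, and any price works. Otherwise Lemma~\ref{lem:conv}$(ii)$ gives $\dist(t,\conv Z(\btau))>\eps/2$. By separation, some $\lambda_0$ with $\|\lambda_0\|_1=1$ satisfies $\lambda_0^\intercal(z-t)\ge\eps/2$ on $Z(\btau)$. Round every coordinate of $\lambda_0$ upward to obtain a price $\lambda$. Since $z\ge0$ and $t\le\one$, we have $\lambda^\intercal(z-t)\ge\eps/2-k\eta$ on $Z(\btau)$. By \eqref{eq:support}, every placement satisfies
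\begin{equation}\label{eq:sep}
H^+_\lambda-H^-_\lambda-\sum_{i\in P}h_\lambda(v_i)\ \ge\ \lambda^\intercal t+\eps/2-k\eta .
\end{equation}
Here $|\lambda^\intercal t|\le kK$, and the sum over $P$ is at most $Kk\delta=k^2$ in absolute value. Hence $H^-_\lambda\le B+kK+k^2\le2B$, which gives $b^-_\lambda\le H^-_\lambda+\eta$. Apply \eqref{eq:plus} and \eqref{eq:sep} to the placement realizing a selection. We obtain
\[
b^+_\lambda-b^-_\lambda-\sum_j\rho_j\ \ge\ \lambda^\intercal t+\eps/2-(k+K+2)\eta .
\]
Since $(k+K+2)\eta\le2\delta\le\eps/4$, inequality \eqref{eq:valid} follows.
\end{proof}

\noindent Claim 2: If a marking satisfies the system of a valid certificate with tolerance $\eps'$, then $\one\notin\sum_iA_i$.

\begin{proof}[Proof of Claim 2]
The left sides of \eqref{eq:s1}--\eqref{eq:s3} are integers and $(K+1)\eps'<1$, so these conditions hold exactly. From \eqref{eq:s4} and $3B\eps'=\eta$ we get $b^+_\lambda-b^-_\lambda\le H^+_\lambda-H^-_\lambda+\eta$ for every price.

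Suppose that $\one\in\sum_iA_i$. Lemma~\ref{lem:conv}$(i)$ gives a pattern, a placement $P$ and a point $z\in\sum_{i\notin P}S_i$ within $\delta$ of $t$. Let $\lambda$ be the price that validity provides for this pattern. By \eqref{eq:s1}--\eqref{eq:s3}, the marks and flags of the blocks in $P$ form a selection, with $\rho_j\ge h_\lambda(v_{i_j})$. Then \eqref{eq:valid} and \eqref{eq:support} give
\[
\lambda^\intercal t+\eps/4\ \le\ H^+_\lambda-H^-_\lambda+\eta-\sum_{i\in P}h_\lambda(v_i)\ \le\ \lambda^\intercal z+\eta\ \le\ \lambda^\intercal t+k\delta+\eta .
\]
This is impossible, because $k\delta=\eps/8$ and $\eta<\eps/8$.
\end{proof}
Claims 1 and 2 give $(i)$ and $(ii)$, respectively.
\end{proof}

\begin{rem}
A certificate plays the role of the set of pairs $(\mathbf y_d,\pi)$ that defines a cutting set in \cite{WZ23}. It names no block and no discrete vector, so the list of certificates does not depend on $n$. Moreover, \eqref{eq:sys} is again a block-structured system. The theorem can therefore be applied to it in turn.
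\end{rem}

\subsection{Handling Integer Levels by Elimination}

The algorithm removes one level at a time. The marks become part of the preceding player's move, just as dual variables do when the last level is a linear program.

\medskip
\noindent\underline{\textbf{Level Elimination}}
\begin{description}
\item[Step 1] Build the game of Proposition~\ref{prop:game}, with tolerance $1/\lceil2/\eps\rceil$.
\item[Step 2] If the game has one level, go to \textbf{Step 4}.
\item[Step 3] Apply Theorem~\ref{thm:farkas} to the current game and tolerance. Delete all leaves, and replace each new leaf $v$ by the sibling leaves $(v,\mu)$, $\mu\in\mathbb M$. Replace the formula by $\Psi$ and the tolerance by $\eps'$. Go to \textbf{Step 2}.
\item[Step 4] For every conjunction of the current formula and every pattern, run the test of Lemma~\ref{lem:conv}$(ii)$ at the roots.
\item[Step 5] If some test succeeds, return the move it produces, without its marks. Otherwise report $w^*>w$. \hfill$\square$
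\end{description}

\subsection{Correctness and Complexity}

Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

\begin{thm}\label{thm:main}
For every $L\ge2$, Level Elimination solves the target problem for $\mathbf{L\text{-}RO}$ in time
\[
\exp_{L-1}\big((k/\eps)^{O(k)}\big)\cdot|I|^{O(1)} .
\]
The first implied constant depends only on $L$, and the second is absolute.
\end{thm}
\begin{proof}
By \eqref{eq:sum} and Lemma~\ref{lem:conv}, Step 4 resolves the final game. We show that a resolution of the game produced by Step 3 resolves the previous game, with the same winner and the same first move apart from marks. Let E be the last mover of the previous game, whose tolerance we denote by $\eps$. The other player O is the last mover of the new game.

If O can force $\Psi[\eps']$, he plays the same strategy without marks. By Theorem~\ref{thm:farkas}$(ii)$, no last move then satisfies $\Phi[0]$. If instead E can force $\neg\Psi[0]$, she plays the same strategy until O's last move. Whatever position O then chooses, no marking of it satisfies $\Psi[0]$. By Theorem~\ref{thm:farkas}$(i)$, she has a last move satisfying $\Phi[\eps]$. Induction and Proposition~\ref{prop:game} prove correctness.

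Let $N_j$ bound the number of rows, the inverse tolerance and $\log|\mathbb M|$ after the $j$-th elimination. Theorem~\ref{thm:farkas} allows $N_1=(k/\eps)^{O(k)}$ and $N_{j+1}=2^{N_j^{O(1)}}$. That elimination multiplies the number of nodes by at most $2^{N_j}$. It multiplies the bit size of coefficients by at most $N_j^{O(1)}$, since each $h_\lambda(v)$ is zero or the product of a price with a corner of a box. Step 4 examines $2^{N_{L-1}^{O(1)}}$ conjunctions and patterns. The total time is $2^{N_{L-1}^{O(1)}}|I|^{O(1)}$, which is the stated bound.
\end{proof}

\begin{cor}\label{cor:opt}
If $0\le w^*<\infty$, a decision $\bx^1$ with $w_\eps(\bx^1)\le(1+\eps)w^*$ can be computed within the same time bound.
\end{cor}
\begin{proof}
If all costs vanish, use any target. Otherwise let $\underline c$ and $\overline c$ be the smallest and largest positive leaf costs. Try the targets $\frac12\underline c(1+\eps)^j$, $j\ge0$, up to the first one above $n\overline c$, and keep the first decision returned. If $j=0$, its value is below $\underline c$ and hence at most $0$. If $j>0$, the previous target is below $w^*$, so its value is at most $(1+\eps)^2w^*$. Now replace $\eps$ by $\eps/3$.
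\end{proof}

The Exponential Time Hypothesis (ETH) \cite{IP01} implies that 3-SAT with $N$ variables cannot be decided in time $2^{o(N)}$. Under this hypothesis, no exponential can be removed from the tower.

\begin{thm}\label{thm:lower}
Fix $L\ge2$. Under ETH, the target problem for $\mathbf{L\text{-}RO}$ with six coupling constraints cannot be solved in time $\exp_{L-1}(o(1/\eps))\cdot|I|^{O(1)}$. This holds even if both players always have a feasible move.
\end{thm}
\begin{proof}
Take a 3-CNF formula. Add one positive and one negative unit clause on two new variables, and let $N$ be the number of variables. Put $M_2=N$ and $M_{\ell+1}=2\lceil\log_2M_\ell\rceil$, and write $[M]=\{1,\dots,M\}$. Identify $[M_{\ell+1}]$ with the pairs of a bit position and a bit value. For $\alpha\in[M_\ell]$, let $\Gamma(\alpha)\subset[M_{\ell+1}]$ list the binary digits of $\alpha-1$. Then $\Gamma(\alpha)\setminus\Gamma(\beta)$ is nonempty exactly when $\alpha\ne\beta$.

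There is one block per clause. At level 1 the decision maker chooses a literal in every clause. At level 2 the adversary declares each block active or inactive. He must activate exactly one block with a positive chosen literal and exactly one with a negative chosen literal. We write this as four coupling constraints, which keep both counts between $1/2$ and $3/2$. An inactive block has no further choice and contributes nothing. An active block receives as its label the index of its variable. At each later level, the mover replaces the label $\alpha$ of the positive block by an element of $\Gamma(\alpha)$, and the label $\beta$ of the negative block by an element outside $\Gamma(\beta)$.

At level $L$, either active block may take the label $0$ instead. With $M=M_L$, two coupling constraints of level $L$ require the final labels to satisfy
\[
M-\tfrac12\ \le\ \alpha+(M-\beta)\ \le\ M+\tfrac12,
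\]
that is, $\alpha=\beta$. The last mover wins if $\alpha\ne0$. Give the positive active block cost $2$ when the adversary wins and cost $0$ otherwise.

A mover after level 2 can make the labels equal and nonzero exactly when they were different before the move. By backward induction, the mover at level $\ell\ge2$ therefore wins exactly when his move leaves equal nonzero labels. So the adversary wins exactly when two chosen literals are complementary. Hence $w^*=0$ if the formula is satisfiable, and $w^*=2$ otherwise.

Take $\eps=1/(4M)$. The six constraints have integer left sides and half-integer right sides of size at most $M+\frac12$. A relative shift by $\eps$ does not change their solutions. Thus the target problem with $w=1$ decides satisfiability. The instance has polynomial size, and $M=O(\log^{(L-2)}N)$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. The assumed algorithm would run in time $2^{o(N)}$.
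\end{proof}

\section{Extensions to More Complex RO}\label{sec:ext}

\subsection{Blocks with Continuous Variables}\label{sec:cont}

We now drop $(\textit{A2})$. Suppose that each block has at most $d$ variables, binary or continuous, and at most $d$ local constraints. The local constraints and the functions $c_i$ and $a_{ri}$ are given by rational polynomials of degree at most $d$, and these functions are nonnegative on locally feasible histories. Within a block, this covers both the right-hand-side and the left-hand-side dependence of \cite{WZ23}. Read \eqref{eq:RO} with infima and suprema.

\begin{cor}\label{cor:cont}
For such blocks, one can either report correctly that $w^*\ge w$, or return a real algebraic $\bx^1$ with $w_\eps(\bx^1)\le(1+\eps)w$, in time $f(d,k,L,\eps)\,|I|^{O(1)}$ for a computable function $f$.
\end{cor}
\begin{proof}
Add forbidden dummy choices so that every node has a child. The trees may now be infinite. Proposition~\ref{prop:game} holds with the report weakened to $w^*\ge w$. Theorem~\ref{thm:farkas}$(i)$--$(ii)$ holds for arbitrary sets $A(v)$ if $h_\lambda$ is defined by an infimum. Indeed, finiteness was used only in Lemma~\ref{lem:conv}$(ii)$. There we take a point of $\conv Z(\btau)$ within $5\eps/8$ of $t$. It involves finitely many small options, and the same rounding gives a point within $\eps$ of $\one$, which is all that Claim 1 needs.

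Carry out Steps 1--3 symbolically. In the final game, the coefficients of a block are functions of its first move. They are defined by first-order formulas over the reals whose size, apart from the input numbers, depends only on $d,k,L,\eps$. Let this game have $k_*$ rows and tolerance $\eps_*$, and put $\zeta=\eps_*/4$. Consider the grid of $0$ and the numbers $(\zeta/n)(1+\zeta)^j$, up to the first one above $2$. Round packing coefficients down to this grid. Truncate covering coefficients at $1$ and round them up. A row that holds exactly still holds after rounding. A rounded row that holds with tolerance $\zeta$ holds with tolerance $\eps_*$ before rounding.

There are $O(\zeta^{-1}\log(n/\zeta))^{k_*}$ rounded vectors, which is at most $n$ times a function of $k_*$ and $\zeta$. For each block and vector, decide whether some move has that vector, and find one if so. By real quantifier elimination and sampling \cite[Chapters 13--14]{BPR06}, this takes time polynomial in the bit size of the numbers, times a function of the remaining size of the formula. The moves found form a finite game, to which we apply Step 4 with tolerance $\zeta$.
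\end{proof}

In particular, the facility location model of \cite{WZ23}, with mixed integer DDU and temporary facilities, has such a scheme for a fixed number of sites and any number of clients.

\subsection{Many Coupling Constraints and Many Stages}

In Theorem~\ref{thm:lower}, two blocks decide the outcome. We now turn to the opposite case, where each block contributes at most $1$ to each constraint and the tolerance is $\eps n$. Here the number of levels and the number of constraints may both be part of the input.

Suppose that each tree has at most $Q$ leaves, and at most $D\ge1$ branching nodes on each path from the root. Each leaf has a vector $a(v)\in[-1,1]^m$, which lists its contributions to the objective and the coupling constraints. There are no linking variables. For a set $S$ of blocks, let $G_S$ be the game played on these blocks only, with \textit{outcome} $|S|^{-1}\sum_{i\in S}a(v_i)$. Let $G$ be the game on all blocks. Two games are \textit{$\eps$-close} if, whenever a player can force the outcome into a set $W\subseteq\mathbb R^m$ in either game, that player can force it into $W+[-\eps,\eps]^m$ in the other. Errors add along a chain of close games.

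\begin{thm}\label{thm:sample}
For $0<\eps\le1/2$ there is a number
\[
s_0=\big(D\log_2(2Q)/\eps\big)^{O(D)}\log_2(2m),
\]
independent of $n$ and $L$, with the following property. If $S$ is a uniformly random set of $s\ge s_0$ blocks, then $G$ and $G_S$ are $\eps$-close with probability at least $1-\eps$.
\end{thm}
\begin{proof}
By suppressing and adding nodes with one child, assume that all leaves have depth $D$. Each tree then has at most $Q$ nodes at each depth. Every internal node has an owner. Fix a linear order $\prec$ on the internal nodes that respects their original levels and puts parents before children. The game is unchanged if the nodes are processed in this order, with the owner choosing a child whenever the node has been reached. Put $E=\ln(8m)$ and $X=n/E$.

\medskip
\noindent Claim: Let $X\ge2$, $0<\gamma\le1/4$ and $\kappa=4\gamma^{-2}\ln(2QX)$. If $s\ge\kappa^{D+1}E$, then $G$ and $G_S$ are $44D\gamma$-close with probability at least $1-1/X$.

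\begin{proof}[Proof of the Claim]
Finite games of perfect information are determined. So it suffices to show the following: for any strategy of one player in $G$ and any strategy of the other player in $G_S$, there are plays consistent with them whose outcomes differ by at most $44D\gamma$. Call the first of these players Max and the second Min. We may choose the moves of Min in $G$ and of Max in $G_S$.

\textit{Test functions.} Put $E_d=\kappa^{D-d}E$ and $N_d=E_d/\gamma^2$, so that $4N_d\le s$ for $d\ge1$. We define families $\mathcal G_d$ of at most $e^{E_d}$ functions from the nodes of depth $d$ to $[-1,1]$. Let $\mathcal G_D$ consist of the coordinates of $a$ and their negatives. Given $\mathcal G_d$, a \textit{record} is a set $R$ of pairs $(\sigma,v)$ with $\sigma=\pm1$ and $v$ of depth $d$. For a node $u$ of depth $d-1$, let $\lambda_{R,u}$ be the average of the functions $f\in\mathcal G_d$ with weights proportional to
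\[
\exp\Big(\gamma\sum_{(\sigma,v)\in R,\ \mathrm{parent}(v)\prec u}\sigma f(v)\Big).
\]
Let $g_R(u)$ be the maximum of $\lambda_{R,u}$ over the children of $u$ if Max owns $u$, and the minimum otherwise. Set $\mathcal G_{d-1}=\{g_R:|R|\le4N_d\}$. There are at most $2nQ$ pairs $(\sigma,v)$, so
\[
|\mathcal G_{d-1}|\le\Big(\frac{2enQ}{4N_d}\Big)^{4N_d}\le(2QX)^{4N_d}=e^{E_{d-1}} .
\]
These families depend on which player is Max, but not on $S$ or on the strategies.

For a pair of plays, let $\Delta_d(f)$ be the average of $f$ over the nodes of depth $d$ visited in $G$, minus the corresponding average in $G_S$. The value $\Delta_0(f)$ depends only on $S$. By Hoeffding's inequality for sampling without replacement \cite{H63}, it exceeds $\gamma$ with probability at most $e^{-s\gamma^2/2}\le(2QX)^{-2E_0}$. There are at most $2e^{E_0}$ functions for the two choices of Max. So, with probability at least $1-1/X$, all of them satisfy $\Delta_0(f)\le\gamma$. Fix such a set $S$.

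\textit{The two plays.} Keep a record $R_d$ for each depth, initially empty, and process the nodes in both games together. At a node $u$ of depth $d-1$, let $\lambda=\lambda_{R_d,u}$. Where the move is ours, choose a child minimizing $\lambda$ in $G$ and a child maximizing $\lambda$ in $G_S$. If a child $v$ is chosen in $G$, by either player, add $(+1,v)$ to $R_d$ with probability $N_d/n$. If a child $v$ is chosen in $G_S$, add $(-1,v)$ with probability $N_d/s$. All coins are independent.

Later additions do not change $\lambda_{R_d,u}$. Hence, for the final record, the child chosen at $u$ satisfies
\begin{equation}\label{eq:greedy}
\lambda(v)\le g_{R_d}(u)\ \text{ in }G,\qquad \lambda(v)\ge g_{R_d}(u)\ \text{ in }G_S .
\end{equation}

\textit{The error at one depth.} Index the $n+s$ moves into depth $d$ by $j$. Move $j$ has a child $v_j$, a function $\lambda_j$, a sign $\sigma_j$, and a coin $\chi_j$ with mean $p_j$. Note that $\sum_jp_j=2N_d$. For $f\in\mathcal G_d$ put
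\[
y_j(f)=\sigma_j\big(f(v_j)-\lambda_j(v_j)\big)\in[-2,2].
\]
Consider the running sum $\sum_f\exp(\gamma\sum_j\chi_jy_j(f))$, which starts at $|\mathcal G_d|$. Before a node is processed, its terms are proportional to the weights defining $\lambda$. If $b\le2$ pairs are recorded at that node, the increment of $\sum_j\chi_jy_j(f)$ has weighted mean zero and absolute value at most $2b$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the sum grows by a factor of at most $1+4\gamma^2b^2\le e^{8\gamma^2b}$. Therefore, for every $f$,
\begin{equation}\label{eq:mw}
\sum_j\chi_jy_j(f)\le E_d/\gamma+8\gamma|R_d| .
\end{equation}

The number $y_j(f)$ is determined before $\chi_j$ is drawn. The same bound on $e^x$ shows that the running value of $\exp\big(\gamma\sum_j(p_j-\chi_j)y_j(f)-4\gamma^2\sum_jp_j\big)$ is a supermartingale. By Markov's inequality and a union bound, except with probability $e^{-E_d}$ every $f$ satisfies
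\begin{equation}\label{eq:mart}
\sum_j(p_j-\chi_j)y_j(f)\le2E_d/\gamma+8\gamma N_d .
\end{equation}
By Chernoff's bound, $|R_d|>4N_d$ has probability at most $e^{-2N_d/3}\le e^{-E_d}$. Since $\sum_d2e^{-E_d}<1$, some run satisfies \eqref{eq:mart} and $|R_d|\le4N_d$ at every depth.

In this run, adding \eqref{eq:mw} and \eqref{eq:mart} gives $\sum_j(p_j/N_d)\,y_j(f)\le43\gamma$. Each $p_j/N_d$ equals $1/n$ in $G$ and $1/s$ in $G_S$. With \eqref{eq:greedy}, we obtain
\[
\Delta_d(f)\le43\gamma+\Delta_{d-1}(g_{R_d})\qquad\forall f\in\mathcal G_d,
\]
where $g_{R_d}\in\mathcal G_{d-1}$. By induction, $\Delta_D(f)\le(43D+1)\gamma$ for all $f\in\mathcal G_D$. This bounds the distance between the two outcomes.
\end{proof}

It remains to remove the dependence of $\kappa$ on $n$. Generate $S$ through nested uniformly random sets of sizes $n_j=\min\{2^js,n\}$, and put $X_j=n_j/E$. Apply the Claim to each step from $n_j$ to $n_{j-1}<n_j$, with
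\[
\gamma_j=2\sqrt{\ln(2QX_j)}\;(X_j/2)^{-1/(2D+2)} .
\]
This choice gives $\kappa^{D+1}E=n_j/2\le n_{j-1}$. Since $2^{j-1}X_0<X_j\le2^jX_0$, the failure probabilities sum to at most $2/X_0$, and
\[
\sum_j\gamma_j=O\Big(D^{3/2}\sqrt{\ln(2QX_0)}\;X_0^{-1/(2D+2)}\Big).
\]
Let $X_0=s/E$ be at least $(D\log_2(2Q)/\eps)^{CD}$ for a large absolute constant $C$. Then $\sum_j\gamma_j\le\eps/(44D)$ and $2/X_0\le\eps$, which proves the theorem.
\end{proof}

\begin{cor}\label{cor:dense}
Fix $D$, $Q$ and $\eps$. For any numbers of levels and coupling constraints, a randomized polynomial-time algorithm outputs one of the following statements, which is true with probability at least $1-\eps$:
\begin{description}
\item[$(i)$] $w^*>w$;
\item[$(ii)$] the value is at most $w+\eps n$ after every right-hand side is moved by $\eps n$ in favor of the decision maker.
\end{description}
\end{cor}
\begin{proof}
As in \eqref{eq:W}, let $W_\theta$ be the set of outcomes in which the decision maker wins when the target and the right-hand sides are moved by $\theta n$. Then $W_\theta+[-\theta',\theta']^m\subseteq W_{\theta+\theta'}$. Draw the sample of Theorem~\ref{thm:sample} for accuracy $\eps/2$, or take all blocks if there are too few. The sampled game has at most $Q^s=(2m)^{O(1)}$ plays, so backward induction decides in polynomial time whether she can force $W_{\eps/2}$ in it. Output $(ii)$ if she can and $(i)$ otherwise. By closeness, the statement is true.
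\end{proof}

\begin{rem}
$(i)$ With $D=1$ and $Q=2$, a block is a single binary variable. The corollary then applies to every quantified $0$--$1$ program with coefficients in $[-1,1]$, a class whose exact decision problem is PSPACE-complete.\\
$(ii)$ The order $\log m$ is necessary. Take $n$ blocks without choices and let the $m=2^n$ rows be all sign vectors. If $|S|\le n/2$, the row that is $+1$ exactly on $S$ has an error of at least $1$.
\end{rem}

\section{Conclusions}\label{sec:con}

For block-structured RO, integer uncertainty and integer recourse can be dualized up to a tolerance, and the dual has the same form as the primal. This gives an efficient approximation scheme at every fixed level of the polynomial hierarchy, with a tower of optimal height under ETH. For dense models with small blocks, a logarithmic sample determines the value, whatever the number of stages.

These are complexity results. The constants are too large for direct implementation, and we report no computation. A natural next step is to generate the certificates of Theorem~\ref{thm:farkas} on demand inside a C\&CG procedure. Two theoretical questions also remain. Corollary~\ref{cor:dense} estimates the value but does not construct a policy for the full model in polynomial time. The blocks in Theorem~\ref{thm:lower} have polylogarithmic size, so the tower may be avoidable for blocks of constant size.

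\end{document}
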